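\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\norm}[1]{\lVert #1\rVert_2}
\newcommand{\cc}{\mathrm{cc}}
\newcommand{\seq}{\mathrm{seq}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Ot}{\mathcal{O}(t)}

\title{\textbf{A short proof of the efficiency bound and the cost of\\ coarsening under monotone sequential MAR}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When two confounders are missing in a fixed order, records containing only the first can still inform the average treatment effect. \citet{bolouri2026} established the canonical gradient for this problem and the exact variance cost of discarding the partial information. We give a shorter proof. An augmented estimating function that takes its weights from a perturbed law and its regressions from the true law is unbiased under both laws. Subtracting its two means gives the difference quotient of the treatment effect exactly, and the gradient follows by continuity. The argument needs no tangent-space decomposition, projection, or remainder formula, and it does not assume the full-data gradient. It also allows response probabilities equal to one. The coarsened gradient is therefore a special case, and the cost of coarsening follows from one product rule for the weights.
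\end{abstract}

\section{Introduction}

Confounders are often collected in stages, so that a record may contain the first measurement but not the second. \citet{levis2025} estimate the average treatment effect (ATE) after reducing all response patterns to one complete-case indicator, under an assumption called complete-case missing at random (CCMAR). \citet{bolouri2026} determines what this reduction costs under monotone sequential missing at random (MAR). His main result has two parts: the canonical gradient when all patterns are kept (his Theorem~1), and the exact variance gap to the coarsened gradient (his Theorem~3). We prove both.

Existing proofs of such gradients follow three routes. Bolouri splits the tangent space into five orthogonal subspaces, proves that they are exhaustive, and tests the candidate against each. General coarsening theory projects an inverse-weighted gradient off the response scores, or inverts the information operator \citep{rrz1994,tsiatis2006}. Both routes start from the full-data gradient \citep{hahn1998}, which needs its own proof. The third route derives a von Mises expansion and shows that its remainder is of second order \citep{kennedy2022}. Here that remainder contains three kinds of error product. Related bounds for monotone patterns are given by \citet{chaudhuri2020} and \citet{barnwell2025}.

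The ingredients of our proof are known. Double robustness of augmented estimating functions is classical \citep{bang2005}, as is the fact that MAR does not restrict the observed-data law \citep{gill1997}. \citet{vdl1995} used an exact identity between two laws to prove efficiency of estimators in missing-data models. The closest argument we know is the proof of Proposition~1 in \citet{rotnitzky2021}. It recovers an influence function from double robustness by varying one nuisance at a time and adding the partial derivatives. \citet{chen2026} study the related equivalence of Neyman orthogonality and pathwise differentiability. Our contribution is the following simplification.
\begin{enumerate}
\item We use the two halves of double robustness at two different laws, for one and the same function. This gives the whole difference quotient at once, for the treatment and both response stages together.
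\item We need no upper bounds on the response probabilities, so one proof gives both the sequential and the coarsened gradient.
\item We obtain the orthogonality and the variance gap from a single second-moment formula.
\end{enumerate}

\section{Data, target, and assumptions}

\subsection{Notation and causal target}

We keep the notation of \citet{bolouri2026}. The confounders $W$, the binary treatment $A$, and the outcome $Y$ are always recorded, while the confounders $L_1,L_2$ may be missing. Put
\[
Z_0=(W,A,Y),\qquad Z_1=(Z_0,L_1),\qquad Z_2=(Z_1,L_2),\qquad V=(W,L_1,L_2).
\]
The response indicators for $L_1$ and $L_2$ are $R_1$ and $R_2=R_1C_2$, and a record is $O=(Z_0,R_1,R_1L_1,R_2,R_2L_2)$. Write $F$ for the law of $Z_2$ and $P$ for the law of $O$. Expectations and norms refer to the joint law of $(Z_2,R_1,R_2)$. Define
\[
e=\Pp(A=1\mid V),\qquad \mu_a=\E(Y\mid A=a,V),\qquad \tau=\mu_1-\mu_0 .
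\]

\begin{assumption}[Causal identification]\label{ass:causal}
$Y=Y(A)$; $Y(a)\indep A\mid V$ for $a=0,1$; and $\epsilon_e<e<1-\epsilon_e$ almost surely for some $\epsilon_e>0$.
\end{assumption}

The ATE is then $\psi=\E\{Y(1)-Y(0)\}=\E(\tau)$.

\subsection{The response mechanism}

\begin{assumption}[Monotone sequential MAR]\label{ass:smar}
$R_1\indep(L_1,L_2)\mid Z_0$ and $C_2\indep L_2\mid(Z_1,R_1=1)$. The probabilities $\pi_1=\Pp(R_1=1\mid Z_0)$ and $\pi_2=\Pp(C_2=1\mid Z_1,R_1=1)$ are bounded below by some $\epsilon_\pi>0$.
\end{assumption}

We take versions of $\pi_1,\pi_2$ that obey the bound everywhere. Set $R_0=\lambda_0=1$, $\lambda_1=\pi_1$, and $\lambda_2=\pi_1\pi_2$. Assumption~\ref{ass:smar} gives
\begin{equation}\label{eq:mar}
\E(R_k\mid Z_2)=\lambda_k,\qquad\text{where $\lambda_k$ is a function of $Z_{k-1}$ for $k=1,2$.}
\end{equation}
The model $\mathcal M$ consists of all laws of $O$ that arise under Assumption~\ref{ass:smar}. The law $P$ determines $\pi_1$ and $\pi_2$. It therefore determines $F$ and $\psi$, because $\E(g)=\E(R_2g/\lambda_2)$ for every bounded $g(Z_2)$.

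\section{Efficient influence function from a two-law identity}\label{sec:eif}

\subsection{One function unbiased under two laws}

\begin{lemma}[Two-law identity]\label{lem:two}
Let $P,P'\in\mathcal M$, with primes marking quantities that belong to $P'$. For a function $g(Z_2)$, let $g_2=g$ and $g_k=\E(g\mid Z_k)$, $k=0,1$, and suppose these three functions are integrable under both $F$ and $F'$. Then
\begin{equation}\label{eq:H}
H(O)=g_0+\frac{R_1}{\lambda_1'}(g_1-g_0)+\frac{R_2}{\lambda_2'}(g_2-g_1)
\end{equation}
satisfies $\E'(H)=\E'(g)$ and $\E(H)=\E(g)$.
\end{lemma}

\begin{proof}
Condition on $Z_2$ and use \eqref{eq:mar}. Under $P'$, each weight $R_k/\lambda_k'$ becomes $1$ and the sum telescopes to $g$. Under $P$, the weight becomes $\lambda_k/\lambda_k'$, a bounded function of $Z_{k-1}$. Since $\E(g_k-g_{k-1}\mid Z_{k-1})=0$, only $\E(g_0)=\E(g)$ remains.
\end{proof}

\subsection{Canonical gradient}

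Define
\begin{equation}\label{eq:G}
G=\tau+\left(\frac{A}{e}-\frac{1-A}{1-e}\right)(Y-\mu_A),\qquad
D_{\F}=G-\psi,\qquad Q_k=\E(G\mid Z_k).
\end{equation}
Let $L_2^0(P)$ be the space of square-integrable functions of $O$ with mean zero. A gradient is an element $D$ of this space such that the derivative of $\psi$ along a submodel with score $s$ is $\E(Ds)$. It is the canonical gradient, or efficient influence function, if it lies in the tangent space, the closed span of the scores \citep[Section~25.3]{vdv1998}. We use the customary submodels
\begin{equation}\label{eq:path}
dP_t=(1+ts)\,dP,\qquad s(O)\text{ bounded},\quad \E(s)=0,
\end{equation}
which have score $s$. Appendix~\ref{app:paths} shows that other regular submodels give the same answer.

\begin{theorem}[Canonical gradient]\label{thm:eif}
Let Assumptions~\ref{ass:causal} and~\ref{ass:smar} hold, and let $D_{\F}$ be square integrable. Then the tangent space of $\mathcal M$ at $P$ is $L_2^0(P)$, and the unique gradient of $\psi$, hence its efficient influence function, is
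\begin{equation}\label{eq:eif}
\boxed{D_{\seq}=Q_0-\psi+\frac{R_1}{\pi_1}(Q_1-Q_0)+\frac{R_2}{\pi_1\pi_2}(G-Q_1).}
\end{equation}
\end{theorem}

\begin{proof}
Fix a path \eqref{eq:path}. A subscript $t$ on $F,\E,\pi_k,\lambda_k,e,\mu_a,\tau,\psi$ refers to $P_t$. We write $\Ot$ for a quantity bounded in absolute value by a constant times $|t|$ when $t$ is small.

\emph{The path stays in the model.} Like any law of $O$, $P_t$ factors into the laws of
\[
Z_0,\qquad R_1\mid Z_0,\qquad L_1\mid(Z_0,R_1=1),\qquad C_2\mid(Z_1,R_1=1),\qquad L_2\mid(Z_1,R_2=1).
\]
Draw $Z_2$ from the first, third, and fifth factors, and then draw the indicators from the other two. This mechanism is sequentially MAR and produces $P_t$. By Bayes' rule, multiplying a law by a density $1+\Ot$ multiplies each of its conditional laws by a density $1+\Ot$. Thus $\pi_{k,t}/\pi_k$ and $dF_t/dF$ are $1+\Ot$. By the same rule applied to $F_t$, so are $e_t/e$ and $(1-e_t)/(1-e)$. For small $t$, both positivity conditions therefore persist and $P_t\in\mathcal M$. Bounded mean-zero functions are dense in $L_2^0(P)$, so this is the tangent space and there is at most one gradient.

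\emph{Move the weights only.} Let $G_t$ be $G$ with $e$ replaced by $e_t$ and with $\mu_0,\mu_1$ unchanged. Let $H_t$ be \eqref{eq:H} with $g=G_t$ and $P'=P_t$, so that $H_0=D_{\seq}+\psi$. We have $G_t-G=\Ot\,(G-\tau)$, where both $G$ and $\tau=\E(G\mid V)$ are square integrable. Conditional expectation is an $L_2$ contraction and $1/\lambda_{k,t}=1/\lambda_k+\Ot$, so
\begin{equation}\label{eq:cont}
\norm{H_t-H_0}\to0\qquad\text{as }t\to0 .
\end{equation}
Since $dF_t/dF$ is bounded, the integrability condition of Lemma~\ref{lem:two} also holds.

\emph{Subtract the two means.} In $G_t$ the regressions are correct for $P$ and the propensity is correct for $P_t$. Hence
\[
\E(G_t\mid V)=\tau,\qquad
\E_t(G_t\mid V)=\tau+(\mu_{1,t}-\mu_1)-(\mu_{0,t}-\mu_0)=\tau_t .
\]
Lemma~\ref{lem:two} now gives $\E(H_t)=\psi$ and $\E_t(H_t)=\psi_t$. Because $H_t$ is a function of $O$, \eqref{eq:path} yields the exact identity
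\begin{equation}\label{eq:secant}
\frac{\psi_t-\psi}{t}=\frac{\E_t(H_t)-\E(H_t)}{t}=\E(H_t\,s).
\end{equation}
By \eqref{eq:cont}, the right side tends to $\E(H_0s)=\E(D_{\seq}s)$. Finally, $\E(H_0)=\psi$ shows that $D_{\seq}\in L_2^0(P)$, so $D_{\seq}$ is a gradient.
\end{proof}

\section{Exact cost of coarsening to complete cases}

Coarsening keeps only $O^{\cc}=(Z_0,S,SL_1,SL_2)$, where $S=R_2$.

\begin{assumption}[Common validity]\label{ass:common}
The probability $\pi_2$ is a function of $Z_0$ alone.
\end{assumption}

By \eqref{eq:mar}, this assumption implies CCMAR, that is, $S\indep(L_1,L_2)\mid Z_0$. The CCMAR model for $O^{\cc}$ is the sequential model in which both indicators equal $S$, and its two response probabilities at the true law are $\pi_1\pi_2$ and $1$. The paths \eqref{eq:path} preserve equality of the indicators. Theorem~\ref{thm:eif} therefore also gives the efficient influence function for the coarsened data:
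\[
D_{\cc}=Q_0-\psi+\frac{S}{\pi_1\pi_2}(G-Q_0).
\]

\begin{theorem}[Cost of coarsening]\label{thm:gap}
Let Assumptions~\ref{ass:causal}--\ref{ass:common} hold, and let $D_{\F}$ be square integrable. Then
\begin{equation}\label{eq:U}
U:=D_{\cc}-D_{\seq}=\frac{R_1}{\pi_1}\left(\frac{C_2}{\pi_2}-1\right)(Q_1-Q_0)
\end{equation}
is orthogonal to $D_{\seq}$, and
\begin{equation}\label{eq:gap}
\boxed{\Var(D_{\cc})-\Var(D_{\seq})=\E\left[\frac{1-\pi_2}{\pi_1\pi_2}(Q_1-Q_0)^2\right]\ge0.}
\end{equation}
\end{theorem}

\begin{proof}
Put $w_k=R_k/\lambda_k$. Coarsening replaces $w_1$ by $w_2$ in \eqref{eq:eif}, so $U=(w_2-w_1)(Q_1-Q_0)$, which is \eqref{eq:U}. For $j\le k$ we have $R_jR_k=R_k$, and hence
\[
\E(w_jw_k\mid Z_2)=1/\lambda_j .
\]
Given $Z_2$, the difference $w_2-w_1$ is thus orthogonal to $w_0$ and $w_1$, and its inner product with $w_2$ is $c=1/\lambda_2-1/\lambda_1=(1-\pi_2)/(\pi_1\pi_2)$. Therefore
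\[
\E(U^2)=\E\{c(Q_1-Q_0)^2\},\qquad
\E(UD_{\seq})=\E\{c(Q_1-Q_0)(G-Q_1)\}=0,
\]
where the last step conditions on $Z_1$. Both gradients have mean zero, so \eqref{eq:gap} follows.
\end{proof}

Since the integrand in \eqref{eq:gap} is nonnegative, Bolouri's strictness criterion is immediate.

\begin{corollary}[Strict loss]
Under the conditions of Theorem~\ref{thm:gap}, coarsening increases the efficiency bound exactly when $\Pp(\pi_2<1,\ Q_1\ne Q_0)>0$.
\end{corollary}

\section{Discussion}

The saving comes from the choice of $H_t$. A von Mises expansion takes every nuisance function from one law. It leaves products of weight errors and regression errors, which must be computed and then bounded. Taking the weights from one law and the regressions from the other leaves no remainder in \eqref{eq:secant}. No nuisance function is differentiated, and the change in $\mu_0,\mu_1$ along the path never has to be bounded. The score stays an arbitrary bounded function throughout, so there are no score families to separate or to prove exhaustive.

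Most of the simplification is in Theorem~\ref{thm:eif}. It replaces the proof of Bolouri's Theorem~1, his tangent-space lemma, his response-score calculations, and the full-data and coarsened gradients that he quotes. It also removes the hypothesis $\pi_k\le1-\epsilon_\pi$, whose boundary cases he discusses separately. His algebra for the variance gap was already short, and the proof of Theorem~\ref{thm:gap} condenses it. We do not revisit his analysis of the cross-fitted estimator. There the weights and the regressions are both estimated, and the remainder formula is still needed.

\appendix
\section{Other choices of submodels}\label{app:paths}

The proofs above do not use this appendix. It checks that the canonical gradient is unchanged if more paths are admitted, or if the response mechanism is restricted. Let $Tg$ denote \eqref{eq:H} with $P'=P$. The map $T\colon L_2(F)\to L_2(P)$ is linear and bounded, and $TD_{\F}=D_{\seq}$.

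\emph{General regular paths.} Let $P_t\in\mathcal M$ be any path through $P$ such that $P_t$ and $F_t$ are differentiable in quadratic mean at $0$, with scores $s$ and $s_{\F}$. For the regular submodels of \citet{bolouri2026}, the derivative of $\psi$ is taken to be $\E(D_{\F}s_{\F})$, and what is to be proved is
\begin{equation}\label{eq:general}
\E(D_{\F}s_{\F})=\E(D_{\seq}s).
\end{equation}
This follows from Lemma~\ref{lem:two} with the two laws exchanged. For $|g|\le1$, choose $g_{k,t}=\E_t(g\mid Z_k)$ with values in $[-1,1]$, and let $T_tg$ be $Tg$ with $g_{k,t}$ in place of $g_k$. The lemma gives
\begin{equation}\label{eq:swap}
\int g\,d(F_t-F)=\int T_tg\,d(P_t-P).
\end{equation}
Differentiability in quadratic mean implies $(F_t-F)/t\to s_{\F}F$ and $(P_t-P)/t\to sP$ in total variation. The functions $T_tg$ are uniformly bounded. They tend to $Tg$ in $P$-probability because, with $\sigma=\operatorname{sign}(g_{k,t}-g_k)$,
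\[
\E|g_{k,t}-g_k|=\int\sigma\,(g_{k,t}-g)\,d(F-F_t)\to0 .
\]
Dividing \eqref{eq:swap} by $t$ and letting $t\to0$ gives $\E(gs_{\F})=\E\{(Tg)s\}$. By linearity and continuity this holds for all $g\in L_2(F)$, and $g=D_{\F}$ gives \eqref{eq:general}.

\emph{Restricted response mechanisms.} Take $s=Tg$ in \eqref{eq:path}, with $g$ bounded and of mean zero. Assumption~\ref{ass:smar} gives $L_2\indep(R_1,R_2)\mid Z_1$ and $L_1\indep R_1\mid Z_0$, so
\[
\E(s\mid Z_1,R_1,R_2)=g_0+\frac{R_1}{\pi_1}(g_1-g_0),\qquad \E(s\mid Z_0,R_1)=g_0 .
\]
The first expression does not involve $R_2$, and the second does not involve $R_1$. By Bayes' rule, the path leaves $\pi_2$ and $\pi_1$ unchanged. These scores approximate $TD_{\F}=D_{\seq}$ in $L_2(P)$. Hence $D_{\seq}$ remains the canonical gradient under any restriction on $(\pi_1,\pi_2)$ alone that the true law satisfies, including Assumption~\ref{ass:common} and a prescribed value of $\epsilon_\pi$.

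\end{document}
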